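\documentclass[journal,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathsf{E}}
\DeclareMathOperator*{\opt}{opt}

\begin{document}

\title{Second- and Third-Order Source Coding Theorems with Distributional Uncertainty on Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source that is IID under a sublinear expectation is described by a family of distributions, and a code for it can be judged by its maximum or its minimum error probability. Lang, Yang, Zhang and Ma recently gave achievable rates for both criteria. We prove matching achievability and converse expansions for finite alphabets and any fixed error probability in $(0,1)$. Under the maximum error criterion, we determine the smallest code size up to a constant factor for every family. If the maximum-entropy member of the family's closed convex hull has positive varentropy, the answer is Strassen's expansion for that member plus an explicit integral of R\'enyi entropies. As the alphabet and the family vary, this term can raise the classical coefficient $-1/2$ of $\log n$ to arbitrarily large values. Under the minimum error criterion, we determine the first- and second-order terms for every family. They are given by the minimum entropy and a $G$-normal quantile. If the closed convex hull is a polytope whose entropy minimizers have positive varentropy, we also determine the third-order term, with a bounded remainder.
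\end{abstract}

\section{Introduction}

\subsection{Beyond the First-Order Coding Rate}

For a memoryless source with one known distribution, fixed-length compression is understood very precisely. If the entropy is $H$ and the varentropy is $V>0$, the smallest size $M$ of a code with blocklength $n$ and error probability at most $\epsilon$ satisfies \cite{strassen,kv}
\begin{equation}\label{eq:strassen}
\log M=nH+\sqrt{nV}\,\Phi^{-1}(1-\epsilon)-\tfrac12\log n+O(1),
\end{equation}
where $\Phi$ is the standard normal distribution function.

Lang, Yang, Zhang and Ma \cite{lang,langlong} study \emph{uncertain-distribution sources}. These are IID under a sublinear expectation in the sense of Peng \cite{peng}, and are described by a family $\{p_\theta\}_{\theta\in\Theta}$. Their nonlinear source coding theorem \cite[Theorem 3]{lang} consists of two achievability statements, made under a uniform boundedness condition. Rates above $\sup_\theta H(p_\theta)$ are stated to be achievable under the maximum error criterion. Rates above $\inf_\theta\sum_xp_\theta(x)\log(1/\bar p(x))$, where $\bar p(x)=\sup_\theta p_\theta(x)$, are stated to be achievable under the minimum error criterion.

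In this paper we find the counterpart of \eqref{eq:strassen} for such sources, on a finite alphabet and for fixed $\epsilon\in(0,1)$, without the boundedness condition. Let $\cP$ be the closed convex hull of the family. Under the maximum error criterion we obtain $\log M$ up to $O(1)$ for every $\cP$. The first two terms depend only on the maximum-entropy member of $\cP$, but the third depends on the shape of $\cP$ near that member. Under the minimum error criterion we obtain $\log M$ up to $o(\sqrt n)$ for every $\cP$. We obtain it up to $O(1)$ when $\cP$ is a polytope whose entropy minimizers have positive varentropy.

\subsection{From Adversarial Sources to Nonlinear Asymptotic Expansions}

An IID source under a sublinear expectation is equivalent to an arbitrarily varying source whose distribution is chosen with knowledge of the past symbols. The first-order rate $\max_{p\in\cP}H(p)$ under the maximum error criterion is therefore known. It goes back to Berger's source coding game \cite{berger,pcs}. It also follows from the adversarial Chernoff--Stein lemma of Brand\~ao, Harrow, Lee and Peres \cite{bhlp}, and Li \cite{li} recently gave a game-theoretic version. To our knowledge, the higher-order expansions below are new. Table~\ref{tab} compares the results.

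The closest earlier work on the minimum error side concerns feedback. McNamara \cite{mcnamara} found how to control a diffusion coefficient so as to maximize the probability of a half-line. Wagner, Shende and Altu\u{g} \cite{wsa} used his timid/bold rule to improve second-order channel coding rates. Our second-order term under the minimum error criterion has the same mechanism and the same form. Convergence rates in Peng's central limit theorem are given by Krylov \cite{krylov} and Song \cite{song}. They concern continuous test functions and do not identify the logarithmic term needed here.

Our proof starts from an exact recursion for optimal deterministic codes and compares its solution with explicit upper and lower barriers. Such comparison is a standard tool for monotone schemes \cite{bs}. We also use the variational property of R\'enyi entropy behind Campbell's coding theorem \cite{campbell}, and a reflection device familiar from oscillating Brownian motion \cite{kw}.

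\begin{table}[t]
\centering
\caption{Fixed-length coding theorems on finite alphabets.}
\label{tab}
\begin{tabularx}{\textwidth}{|l|X|l|X|}
\hline
\textbf{Work}&\textbf{Source}&\textbf{Error criterion}&\textbf{Conclusion}\\ \hline
\cite{strassen,kv}&One distribution&Classical&$\log M$ up to $O(1)$\\ \hline
\cite{berger,bhlp,li}&Adaptively chosen distributions&Maximum&Optimal first-order rate\\ \hline
\cite{lang}&Family with a boundedness condition&Both&Achievable rates\\ \hline
This paper&Every family&Maximum&$\log M$ up to $O(1)$\\ \hline
This paper&Every family&Minimum&$\log M$ up to $o(\sqrt n)$\\ \hline
This paper&Polytope whose entropy minimizers have positive varentropy&Minimum&$\log M$ up to $O(1)$\\ \hline
\end{tabularx}
\end{table}

\section{Basic Notions of Sublinear Expectation and the $G$-Normal Law}

Logarithms are natural and the alphabet $\cX$ is finite. We write $\varphi=\Phi'$, $Z$ for a standard normal variable, and $\E$ for ordinary expectation. The letter $C$ denotes constants that depend only on the source.

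A sublinear expectation $\mathbb E$ is a monotone, constant-preserving, subadditive and positively homogeneous functional \cite{peng}. Its conjugate is $\mathcal E[Y]=-\mathbb E[-Y]$.

\begin{definition}
An $\cX$-valued sequence $X_1,X_2,\ldots$ is IID with uncertain distributions $\{p_\theta\}_{\theta\in\Theta}$ if, for all $i$ and all real functions $f$ on the appropriate domain,
\[
\mathbb E[f(X_i)]=\sup_\theta\sum_xp_\theta(x)f(x),\qquad
\mathbb E[f(X^i,X_{i+1})]=\mathbb E\big[\mathbb E[f(x^i,X_{i+1})]_{x^i=X^i}\big].
\]
\end{definition}

Let $\cP$ be the closed convex hull of $\{p_\theta\}$. We discard letters that have probability zero under all of $\cP$. Let $\cP^{(n)}$ be the set of laws $P(x^n)=\prod_ip_i(x_i|x^{i-1})$ with every $p_i(\cdot|x^{i-1})\in\cP$. Backward induction gives
\begin{equation}\label{eq:rep}
\mathbb E[f(X^n)]=\max_{P\in\cP^{(n)}}\E_Pf,\qquad
\mathcal E[f(X^n)]=\min_{P\in\cP^{(n)}}\E_Pf.
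\end{equation}

Given $\sigma_1\ge\sigma_2>0$, put $\sigma(s)=\sigma_1$ for $s<0$ and $\sigma(s)=\sigma_2$ for $s\ge0$. The upper distribution function of the $G$-normal law is
\begin{equation}\label{eq:Psi}
\Psi(x)=\frac{2}{\sigma_1+\sigma_2}\int_{-\infty}^x\varphi\big(y/\sigma(y)\big)\,dy.
\end{equation}
We use only this explicit formula. Differentiation shows that $U_m(s)=\Psi(s/\sqrt m)$, for real $m>0$, has a Lipschitz second derivative in $s$ and solves
\begin{equation}\label{eq:Gheat}
\partial_mU_m=G(U_m''),\qquad G(r)=\tfrac12\max\{\sigma_1^2r,\sigma_2^2r\}.
\end{equation}
For $\sigma_2=0$ we take the weak limit of \eqref{eq:Psi}. It is $\min\{1,2\Phi(x/\sigma_1)\}$ if $\sigma_1>0$, and $I_{\{x\ge0\}}$ if $\sigma_1=0$. In all cases $\Psi^{-1}(a)=\inf\{x:\Psi(x)\ge a\}$.

\section{Higher-Order Characterization of Uncertain-Distribution Sources}

For a distribution $p$ with Shannon entropy $H(p)=H_1(p)$, let
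\[
V(p)=\E_p[(H(p)+\log p)^2],\qquad
\mu(p)=\E_p[(H(p)+\log p)^3],\qquad
H_\alpha(p)=\frac{\log\sum_xp(x)^\alpha}{1-\alpha}.
\]

The minimum error criterion is governed by $\underline H=\min_{\cP}H$ and the set $\cP_0$ of minimizers. For this criterion we take
\[
\sigma_1^2=\max_{p\in\cP_0}V(p),\qquad \sigma_2^2=\min_{p\in\cP_0}V(p).
\]
If $\cP$ is a polytope, then $\cP_0$ is a set of vertices, by strict concavity. In that case let $d_i$ be the difference between the largest and smallest values of $\mu$ on $\{p\in\cP_0:V(p)=\sigma_i^2\}$. For $\sigma_2>0$ put
\begin{equation}\label{eq:kmin}
\underline\kappa=\frac{\varphi(1)}{3(\sigma_1+\sigma_2)}
\left(\frac{\sigma_2d_1}{\sigma_1^2}+\frac{\sigma_1d_2}{\sigma_2^2}\right).
\end{equation}

The maximum error criterion is governed by $\overline H=\max_{\cP}H$. The maximizer $p^*$ is unique. It has full support because $-x\log x$ has infinite slope at zero. Write $V^*=V(p^*)$.

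\begin{definition}
The \emph{R\'enyi excess} of the source and, when $V^*>0$, its accumulated value are
\begin{equation}\label{eq:J}
\Delta(r)=\max_{p\in\cP}H_{1+r}(p)-H_{1+r}(p^*),\qquad
J_n=\frac1{V^*}\int_{n^{-1/2}\le|r|\le1/2}\frac{\Delta(r)}{|r|^3}\,dr.
\end{equation}
\end{definition}

To evaluate $J_n$ for a polytope, use the inner product and norm of $L^2(p^*)$. Let $y_*=\overline H+\log p^*$, and let $\mathcal T$ be the cone generated by $\{p/p^*-1:p\in\cP\}$. Let $\Pi$ be the nearest-point projection onto the cone $K=\{f\in\mathcal T:\langle f,y_*\rangle=0\}$.

\begin{lemma}\label{lem:Delta}
For small $r$ and $r'$, every maximizer $p$ in \eqref{eq:J} satisfies $\|p-p^*\|_1\le C|r|$, and
\begin{equation}\label{eq:Dlip}
0\le\Delta(r)\le Cr^2,\qquad |\Delta(r)-\Delta(r')|\le C(|r|+|r'|)|r-r'|.
\end{equation}
Hence $0\le J_n=O(\log n)$ when $V^*>0$. If in addition $\cP$ is a polytope, then
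\begin{equation}\label{eq:kmax}
J_n=\overline\kappa\log n+O(1),\qquad
\overline\kappa=\frac{\|\Pi(y_*^2)\|^2+\|\Pi(-y_*^2)\|^2}{16V^*}.
\end{equation}
\end{lemma}

\textit{Proof}: Put $Q(r,p)=H_{1+r}(p)-H_{1+r}(p^*)$ and write $p=p^*(1+f)$. Optimality of $p^*$ gives $\langle f,y_*\rangle\ge0$ on $\mathcal T$. By Pinsker's inequality,
\[
Q(0,p)=-\langle f,y_*\rangle-D(p\|p^*)\le-\tfrac12\|p-p^*\|_1^2.
\]
By Dini's theorem $H_{1+r}\to H$ uniformly, so the maximizers tend to $p^*$ as $r\to0$. Near $(0,p^*)$ the function $Q$ is smooth and $|\partial_rQ|\le C\|p-p^*\|_1$. At a maximizer, therefore,
\[
0\le Q(r,p)\le-\tfrac12\|p-p^*\|_1^2+C|r|\,\|p-p^*\|_1.
\]
This bounds $\|p-p^*\|_1$ and $\Delta$. Applying the bound on $\partial_rQ$ to the maximizers for $r$ and $r'$ gives the rest of \eqref{eq:Dlip}.

For $\|f\|=O(|r|)$, Taylor expansion gives
\[
Q(r,p)=-(1+r)\langle f,y_*\rangle-\tfrac12\|f\|^2-\tfrac r2\langle f,y_*^2\rangle+O(|r|^3).
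\]
For a polytope, every small $f\in\mathcal T$ is feasible. Expanding $f$ in the finitely many generators of $\mathcal T$ shows that $\|f-\Pi f\|\le C\langle f,y_*\rangle$. So for small $r$, replacing $f$ by $\Pi f$ does not decrease the sum of the three explicit terms. Maximizing over $K$ gives $\Delta(r)=\frac18\|\Pi(-ry_*^2)\|^2+O(|r|^3)$. Integration gives \eqref{eq:kmax}. \hfill$\blacksquare$

\section{Refined Nonlinear Source Coding Theorem}

A code consists of an encoder $\cX^n\to\{1,\ldots,M\}$ and a decoder in the reverse direction. Its errors are determined by the set $\cA$ of correctly decoded words. This set has at most $M$ elements, and any set of that size can be decoded correctly. The optimal sizes under the minimum and maximum error criteria are thus
\[
\underline M(n,\epsilon)=\min\{|\cA|:\mathcal E[I_{\{X^n\notin\cA\}}]\le\epsilon\},\qquad
\overline M(n,\epsilon)=\min\{|\cA|:\mathbb E[I_{\{X^n\notin\cA\}}]\le\epsilon\}.
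\]

\begin{theorem}\label{thm}
Let $X_1,X_2,\ldots$ be a finite-alphabet IID source under a sublinear expectation, and fix $\epsilon\in(0,1)$. As $n\to\infty$ the following hold, with remainders depending on $\cP$ and $\epsilon$.
\begin{enumerate}
\item For every $\cP$,
\begin{equation}\label{eq:min2}
\log\underline M(n,\epsilon)=n\underline H+\sqrt n\,\Psi^{-1}(1-\epsilon)+o(\sqrt n).
\end{equation}
If $\cP$ is a polytope and $\sigma_2>0$, then
\begin{equation}\label{eq:min3}
\log\underline M(n,\epsilon)=n\underline H+\sqrt n\,\Psi^{-1}(1-\epsilon)-\big(\tfrac12+\underline\kappa\big)\log n+O(1).
\end{equation}
\item For every $\cP$ with $V^*>0$,
\begin{equation}\label{eq:max3}
\log\overline M(n,\epsilon)=n\overline H+\sqrt{nV^*}\,\Phi^{-1}(1-\epsilon)-\tfrac12\log n+J_n+O(1).
\end{equation}
If $V^*=0$, then $\log\overline M(n,\epsilon)=n\overline H+O(1)$.
\end{enumerate}
\end{theorem}

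\textit{Proof}: If $V^*=0$, then $p^*$ is uniform and $(1-\epsilon)|\cX|^n\le\overline M\le|\cX|^n$. Steps 1--6 prove \eqref{eq:max3} and \eqref{eq:min3} together, and Step 7 proves \eqref{eq:min2}. In Steps 1--6 we use the following conventions.
\begin{itemize}
\item Case (a), for \eqref{eq:max3}: $h=\overline H$, $\opt=\min$, $\mathcal I=\{p^*\}$, and $\sigma_1=\sigma_2=\sqrt{V^*}$.
\item Case (b), for \eqref{eq:min3}: $h=\underline H$, $\opt=\max$, $\mathcal I=\cP_0$, and $\Delta$ is replaced by $0$.
\end{itemize}
In case (a) we keep $\Delta$ on a small interval around zero and extend it by its values at the endpoints. Then \eqref{eq:Dlip} holds on $\mathbb R$, $\Delta$ is bounded, and $J_n$ changes by $O(1)$.

\medskip
\noindent\textit{Step 1: An exact recursion.} Define
\[
F_m(s)=\max_{\cA\subset\cX^m:\ |\cA|\le e^{mh+s}}\ \opt_{P\in\cP^{(m)}}P(\cA).
\]
By \eqref{eq:rep}, the optimal size is at most $e^{nh+s}$ exactly when $F_n(s)\ge1-\epsilon$. Each $F_m$ is nondecreasing, and $F_0(s)=I_{\{s\ge0\}}$. We claim that
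\begin{equation}\label{eq:rec}
F_{m+1}=TF_m,\qquad Tf(s)=\sup_q\opt_{p\in\cP}\sum_xp(x)f\big(s+h+\log q(x)\big).
\end{equation}
Here $q$ ranges over all distributions on $\cX$, and $f(-\infty)$ is understood as a limit.

Indeed, split $\cA$ by its first letter into sets $\cA_x\subset\cX^m$. The continuations after different first letters can be chosen separately, so
\[
\opt_PP(\cA)=\opt_p\sum_xp(x)\opt_{P'}P'(\cA_x).
\]
Also, $\sum_x|\cA_x|\le N$ holds exactly when some $q$ satisfies $|\cA_x|\le Nq(x)$ for all $x$. This proves \eqref{eq:rec}.

The operator $T$ preserves order and commutes with translations and with adding constants. For nondecreasing $f$ and $L\ge\log|\cX|$, we have $f(s-L)\le Tf(s)\le f(s+L)$.

\medskip
\noindent\textit{Step 2: Expansion of one step.} Put
\[
\Gamma(r,t)=\max_{p\in\mathcal I}\Big\{\frac{V(p)}2(r+r^2)+\frac{\mu(p)}6t\Big\}-\Delta(r).
\]
In particular, $\Gamma(r,0)=G(r)+O(r^2)$.

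\begin{lemma}\label{lem:step}
There are $L\ge\log|\cX|$ and $C$ with the following property. Let $f$ be bounded and nondecreasing, let $A>0$, and let $\omega=|r|+|t|^{1/2}$ be sufficiently small. Put $\pi(y)=y+ry^2/2+ty^3/6$. If $f(s+y)\le a+A\pi(y)$ for $|y|\le L$, then
\[
Tf(s)\le a+A\big(\Gamma(r,t)+C\omega^3\big).
\]
If instead $f(s+y)\ge a+A\pi(y)$ for $|y|\le L$, then $Tf(s)\ge a+A(\Gamma(r,t)-C\omega^3)$.
\end{lemma}

\textit{Proof of Lemma~\ref{lem:step}}: Let $\alpha=1/(1-r)$, $b=(t-r^2)/6$ and $e_r(y)=(e^{ry}-1)/r$, with $e_0(y)=y$. For bounded $y$,
\begin{equation}\label{eq:pi}
\pi(y)=e_r(y+by^3)+O(\omega^3).
\end{equation}
For a distribution $p$, let $\tilde p=p^\alpha/\sum_xp(x)^\alpha$. Sums in this proof run over the support of $p$. For any constant $c$ and any positive distribution $q$ on that support,
\begin{equation}\label{eq:renyi}
\sum_xp(x)e_r(c+\log q(x))\le e_r(c-H_\alpha(p)),\quad\text{with equality at }q=\tilde p.
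\end{equation}
This holds because the left side is concave in $q$ and stationary at $\tilde p$.

In case (a), let $p$ maximize $H_\alpha$ on $\cP$, and put $p_0=p^*$. In case (b), let $p=p_0$ be any member of $\mathcal I$. In both cases $\|p-p_0\|_1=O(\omega)$, by Lemma~\ref{lem:Delta}. The cumulant expansion of $H_\alpha$ is
\[
h-H_\alpha(p_0)=\tfrac12(\alpha-1)V(p_0)+\tfrac16(\alpha-1)^2\mu(p_0)+O(|r|^3).
\]
Since $\alpha-1=r+r^2+O(|r|^3)$, \eqref{eq:Dlip} gives $\Delta(\alpha-1)=\Delta(r)+O(|r|^3)$. Therefore
\begin{equation}\label{eq:gamma}
\gamma_p:=e_r\big(h-H_\alpha(p)+b\mu(p_0)\big)
=\frac{V(p_0)}2(r+r^2)+\frac{\mu(p_0)}6t-\Delta(r)+O(\omega^3).
\end{equation}
Choose $L$ so that $Lp(x)\ge h+1$ and $|h+\log p(x)|\le L-1$ for every positive entry of these $p$. In case (b), require this for all vertices of $\cP$.

For the upper bound, fix $q$ and put $y_x=h+\log q(x)\le h$. If $y_x<-L$ for some $x$ with $p(x)>0$, monotonicity gives $\sum_xp(x)f(s+y_x)\le a+A(-1+O(\omega))$, which suffices. Otherwise all relevant $y_x$ lie in $[-L,L]$. On this interval $\pi(y)-y$ is $O(\omega)$-Lipschitz. So $\sum_xp(x)\pi(y_x)$ exceeds its value at $q=p$ by at most
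\[
-D(p\|q)+C\omega\|q-p\|_1.
\]
By Pinsker's inequality, we need only consider $\|q-p\|_1=O(\omega)$. For such $q$, the number $\nu=\sum_xq(x)e^{by_x^3}$ satisfies $\log\nu\le b\mu(p_0)+O(\omega^3)$. Apply \eqref{eq:pi}, and then \eqref{eq:renyi} to the distribution $q(x)e^{by_x^3}/\nu$ with $c=h+\log\nu$. This gives
\[
\sum_xp(x)\pi(y_x)\le\gamma_p+O(\omega^3).
\]
In case (a), this one $p$ bounds the minimum in \eqref{eq:rec}. In case (b), the maximum is attained at a vertex. A vertex $p\notin\mathcal I$ contributes at most $a+A(\max\{-1,h-H(p)\}+O(\omega))$, which is below the asserted bound.

For the lower bound, put $y_x=h+\log\tilde p(x)$ and take $q(x)$ proportional to $\tilde p(x)e^{-by_x^3}$ on the support of $p$. Then $y'_x=h+\log q(x)$ lies in $[-L,L]$, and
\[
y'_x+b(y'_x)^3=y_x+b\mu(p_0)+O(\omega^3).
\]
By \eqref{eq:pi} and \eqref{eq:renyi}, $\sum_xp(x)\pi(y'_x)=\gamma_p+O(\omega^3)$. This settles case (b).

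In case (a), note that $\tilde p^{\,r}$ is proportional to $p^{\alpha-1}$. Hence the gradient of $H_\alpha$ at $p$ is $-e_r(y_x+b\mu(p_0))$, up to a positive factor and an additive constant. First-order optimality of $p$ on the convex set $\cP$ gives
\[
\sum_xp'(x)e_r(y_x+b\mu(p_0))\ge\gamma_p\qquad\text{for all }p'\in\cP.
\]
Thus the same $q$ works against every $p'$. \hfill$\square$

\medskip
\noindent\textit{Step 3: A coarse estimate.} Fix $\eta=1/100$. At time $m$ we use the coordinates
\[
\xi=s/\sigma(s),\qquad z=\xi/\sqrt m,\qquad v=\xi/m,
\]
and abbreviate $\sigma=\sigma(s)$. Primes on functions of $s$ denote $s$-derivatives. Let $\varphi_m(\xi)=\varphi(z)/\sqrt m$ be the heat kernel. Then $u_m:=U_m'=2\varphi_m(\xi)/(\sigma_1+\sigma_2)$, and for $s\ne0$,
\[
r_0:=U_m''/u_m=-v/\sigma,\qquad t_0:=U_m'''/u_m=(v^2-1/m)/\sigma^2.
\]
We show that for large $n$,
\begin{equation}\label{eq:coarse}
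|F_n(s)-U_n(s)|\le Cn^{5\eta}u_n(s)\qquad\text{whenever }|z|\le2n^\eta.
\end{equation}

Put $\Lambda=n^{2\eta}$, $n_0=\lceil n^{6\eta}\rceil$ and $\delta_n=e^{-\Lambda^2/8}$, and let $m\ge n_0$. Suppose first that $|z|\le\Lambda$. Since $\Lambda/\sqrt m\le n^{-\eta}$, bounded changes of $s$ and $m$ change $u_m$ by a factor $1+o(1)$. For $|y|\le L$,
\[
U_m(s+y)=U_m(s)+u_m(s)\big(y+r_0y^2/2+O(\Lambda^2/m)\big).
\]
Lemma~\ref{lem:step} with $t=0$ and \eqref{eq:Gheat} now give $TU_m=U_{m+1}+O(u_m\Lambda^2/m)$.

If $|z|>\Lambda$, the values of $U_m$ and $U_{m+1}$ on $[s-L,s+L]$ are all within $\delta_n$ of $0$, or all within $\delta_n$ of $1$. Combining the two cases, we have for all $s$
\[
U_{m+1}(s-C\Lambda^2/m)-\delta_n\le TU_m(s)\le U_{m+1}(s+C\Lambda^2/m)+\delta_n.
\]
Also $U_{n_0}(s-\beta_0)-\delta_n\le F_0(s)\le U_{n_0}(s+\beta_0)+\delta_n$ with $\beta_0=\sigma_1\Lambda\sqrt{n_0}$. Applying $T$ a total of $n$ times yields
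\[
U_{n+n_0}(s-\beta)-(n+1)\delta_n\le F_n(s)\le U_{n+n_0}(s+\beta)+(n+1)\delta_n,
\]
where $\beta=\beta_0+O(\Lambda^2\log n)=O(n^{5\eta})$.

In the range of \eqref{eq:coarse}, $U_{n+n_0}(s\pm\beta)=U_n(s+O(n^{5\eta}))$. Over this distance $u_n$ changes by a bounded factor, and $(n+1)\delta_n=o(u_n(s))$. This proves \eqref{eq:coarse}.

\medskip
\noindent\textit{Step 4: The correction term.} For $i=1,2$ put
\[
R_i(r,t)=\frac{\sigma_i^2r^2}{2}+\max_{p\in\mathcal I:\,V(p)=\sigma_i^2}\frac{\mu(p)t}{6}-\Delta(r).
\]
Since $\mathcal I$ is finite, for small $r$ with $|r|\ge C|t|$ we have
\begin{equation}\label{eq:side}
\Gamma(r,t)=\sigma_i^2r/2+R_i(r,t),\qquad i=1\text{ if }r>0,\quad i=2\text{ if }r<0.
\end{equation}
Define $S_m(v)=R_i(r_0,t_0)$, with $i=1$ for $v<0$ and $i=2$ for $v>0$. Write $S_m=S_m^e+\sigma S_m^o$, where $S_m^e$ is even, $S_m^o$ is odd, and for $v>0$
\[
S_m^e(v)=\frac{\sigma_1S_m(v)+\sigma_2S_m(-v)}{\sigma_1+\sigma_2},\qquad
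S_m^o(v)=\frac{S_m(v)-S_m(-v)}{\sigma_1+\sigma_2}.
\]
Let $\bullet$ stand for $e$ or $o$. By \eqref{eq:Dlip}, $|S_m^\bullet(v)|\le C(v^2+1/m)$. On each half-line $S_m^\bullet$ is locally Lipschitz with derivative $O(|v|)$, and its jump at zero is $O(1/m)$. Define
\[
g_m^\bullet(v)=\sum_{j=1}^{m-1}\E S_j^\bullet(v+\tau_jZ),\qquad
\tau_j^2=\frac1j-\frac1m,\qquad g_m=g_m^e+\sigma g_m^o.
\]
The function $g_m^e$ is smooth and even, and $g_m^o$ is smooth and odd. Hence $g_m$ is continuously differentiable as a function of $s$, including at $s=0$.

For $k=1,2,3$, put one derivative on $S_j^\bullet$ and the others on the Gaussian density. This gives
\[
\big|\partial_v^k\,\E S_j^\bullet(v+\tau Z)\big|\le C(|v|+\tau)\tau^{1-k}+Cj^{-1}\tau^{-k}\min\{1,\tau/|v|\},
\]
where the second term comes from the jump. The sums over $j<m$ satisfy
\[
\sum\big(\tau_j+(j\tau_j)^{-1}\big)\le C\sqrt m,\quad
\sum\tau_j^{-1}\le Cm^{3/2},\quad
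\sum\tau_j^{-2}\le Cm^2\log m,\quad
\sum j^{-1}\tau_j^{-2}\le Cm\log m.
\]
Consequently,
\begin{equation}\label{eq:g}
\begin{aligned}
|g_m^\bullet|&\le C(z^2+\log m),&|\partial_zg_m^\bullet|&\le C(1+|z|),\\
|\partial_z^2g_m^\bullet|&\le C(|z|+\log m),\qquad&|\partial_z^3g_m^\bullet|&\le C(1+|z|+|z|^{-1})\log m.
\end{aligned}
\end{equation}

Regard $N_m^\bullet=\varphi_mg_m^\bullet$ as a function of $\xi$. Completing the square shows that $N_m^\bullet=\sum_{j<m}\varphi_{m-j}*(\varphi_jS_j^\bullet(\cdot/j))$. Therefore
\begin{equation}\label{eq:duhamel}
N_{m+1}^\bullet(\xi)=\E\big[\big(N_m^\bullet+\varphi_mS_m^\bullet(\cdot/m)\big)(\xi+Z)\big].
\end{equation}

Split the range $|z|\le m^\eta$ into the \emph{inner zone} $|\xi|\le m^{20\eta}$ and the remaining \emph{outer zone}. Put $\rho=m^{-1-10\eta}$. The integrand in \eqref{eq:duhamel} is uniformly bounded. So the event $|Z|>m^{2\eta}$ contributes $O(e^{-m^{4\eta}/2})=o(\rho\varphi_m(\xi))$. Off this event, $\varphi_m(\xi+Z)=(1+o(1))\varphi_m(\xi)$, and in the outer zone $|\xi+Z|\ge m^{20\eta}/2$. Taylor's formula and \eqref{eq:g} then give, at fixed $s$,
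\begin{equation}\label{eq:gtime}
u_{m+1}g_{m+1}-u_mg_m=
\begin{cases}
\frac{\sigma^2}2(u_mg_m)''+u_mS_m+O(u_m\rho)&\text{in the outer zone},\\[2pt]
O(u_mm^{-1}\log m)&\text{in the inner zone}.
\end{cases}
\end{equation}

\medskip
\noindent\textit{Step 5: Comparison with barriers.} For a large integer $m_1$ and $m\ge m_1$, define
\[
\ell_m=m^{30\eta-1}\sqrt{\xi^2+m^{40\eta}},\qquad
w_m=m^{-\eta}z^8+m_1^{6\eta}-m^{-\eta/2}-\ell_m,\qquad
B_m^\pm=U_m+u_m(g_m\pm w_m).
\]
The term $z^8$ connects the barriers to \eqref{eq:coarse}, and $\ell_m$ absorbs the errors near $s=0$. The functions $B_m^\pm$ are continuously differentiable in $s$ and piecewise smooth. We claim that, if $m_1$ is large enough,
\begin{equation}\label{eq:barrier}
B_m^-\le F_m\le B_m^+\qquad\text{for }m\ge m_1,\ |z|\le2m^\eta.
\end{equation}
Because $m_1^{6\eta}\le m^{6\eta}$, the constants in this step do not depend on $m_1$.

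In the range of \eqref{eq:barrier},
\[
\ell_m\le Cm^{31\eta-1/2},\quad |\partial_\xi\ell_m|\le m^{30\eta-1},\quad
0\le\partial_\xi^2\ell_m\le m^{10\eta-1},\quad |\partial_\xi^3\ell_m|\le C\rho.
\]
By \eqref{eq:coarse} and \eqref{eq:g}, the claim holds wherever $w_m\ge m^{6\eta}/2$. This covers $m=m_1$. For every $m$ it also covers $m^\eta/2\le|z|\le2m^\eta$.

Assume the claim at time $m$. It suffices to prove it at time $m+1$ for those $s$ whose time-$m$ coordinate satisfies $|z|\le m^\eta$. For such $s$ the induction hypothesis holds throughout $[s-L,s+L]$, so we can apply Lemma~\ref{lem:step} to $f=F_m$. Write $u=u_m(s)$, $B=B_m^\pm$ and $A=B'(s)$.

\smallskip
\emph{Outer zone.} On $[s-L,s+L]$, the function $\psi=g_m\pm w_m$ satisfies
\[
\psi=O(m^{7\eta}),\quad\psi'=O(m^{7\eta-1/2}),\quad\psi''=O(m^{10\eta-1}),\quad\psi'''=O(\rho).
\]
Also $u_m^{(k)}=O(um^{k(\eta-1/2)})$ for $k\le3$. It follows that
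\[
A=u\big(1+O(m^{8\eta-1/2})\big),\qquad r:=B''(s)/A=r_0+O(m^{10\eta-1}),
\]
and for $|y|\le L$,
\[
B(s+y)=B(s)+A\big(y+ry^2/2+t_0y^3/6\big)+O(u\rho).
\]
Here $\omega=O(m^{\eta-1/2})$, so $\omega^3=O(\rho)$. We have $|r_0|\ge m^{20\eta-1}/\sigma_1$ and $t_0=O(m^{2\eta-1})$. Thus $r$ has the sign of $r_0$, and \eqref{eq:side} applies. By \eqref{eq:Dlip}, $R_i(r,t_0)=S_m+O(m^{11\eta-3/2})$. Lemma~\ref{lem:step} therefore bounds $F_{m+1}(s)$, from above for $B^+$ and from below for $B^-$, by
\begin{equation}\label{eq:outer}
B+\tfrac12\sigma^2B''+uS_m+O(u\rho).
\end{equation}

Next we compute the time increment of the barrier. We have
\[
(\partial_m-\tfrac12\partial_\xi^2)(u_mw_m)=u_m\mathcal Lw_m,\qquad
\mathcal L=\partial_m+\frac{\xi}{m}\partial_\xi-\frac12\partial_\xi^2.
\]
The second $m$-derivatives of $U_m$ and $u_mw_m$ are $O(u\rho)$. Hence \eqref{eq:Gheat} and \eqref{eq:gtime} give
\begin{equation}\label{eq:outer2}
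B_{m+1}^\pm=B+\tfrac12\sigma^2B''+uS_m\pm u\mathcal Lw_m+O(u\rho).
\end{equation}
Since $\partial_\xi^2\ell_m\ge0$, for large $m$
\[
\mathcal Lw_m\ge m^{-1-\eta}\big((4-\eta)z^8-28z^6\big)+\frac\eta2m^{-1-\eta/2}-\frac{C\ell_m}m\ge\frac\eta4m^{-1-\eta/2}.
\]
This dominates $\rho$. Comparing \eqref{eq:outer} with \eqref{eq:outer2} completes the induction in the outer zone.

\smallskip
\emph{Inner zone.} Here $\partial_\xi^2\ell_m\ge m^{10\eta-1}/4$ on $[s-L,s+L]$. Almost everywhere on this interval,
\[
(B_m^\pm)''=u\big(r_0\mp\sigma^{-2}\partial_\xi^2\ell_m+O(m^{7\eta-1})\big),
\]
where $u$ and $r_0$ are evaluated at $s$. Also $A=u(1+o(1))$. Define $r$ by $Ar=u(r_0\mp cm^{10\eta-1})$, with $c=1/(8\sigma_1^2)$. For $|y|\le L$, the quadratic $B(s)+A(y+ry^2/2)$ then bounds $B(s+y)$ from above when $B=B^+_m$, and from below when $B=B^-_m$.

Apply Lemma~\ref{lem:step} with $t=0$. The function $G$ is positively homogeneous with slope at least $\sigma_2^2/2$, and $r^2=O(m^{40\eta-2})$. So for some constant $c'>0$,
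\[
B_m^-+uG(r_0)+c'um^{10\eta-1}\le F_{m+1}\le B_m^++uG(r_0)-c'um^{10\eta-1}.
\]
On the other hand, \eqref{eq:Gheat}, \eqref{eq:gtime} and the formula for $w_m$ give
\[
B_{m+1}^\pm=B_m^\pm+uG(r_0)+O(um^{7\eta-1}).
\]
This completes the induction and proves \eqref{eq:barrier}.

\medskip
\noindent\textit{Step 6: Evaluation.} Fix $m_1$ and put $c_n=g_n^e(0)=O(\log n)$. For bounded $z$ we have $w_n=O(1)$ and, by \eqref{eq:g}, $g_n=c_n+O(1)$. Hence, uniformly for bounded $z$,
\[
F_n(s)=U_n(s)+u_n(s)(c_n+O(1))=U_n(s+c_n+O(1)).
\]
The logarithm of the optimal code size is therefore
\begin{equation}\label{eq:final}
nh+\sqrt n\,\Psi^{-1}(1-\epsilon)-c_n+O(1).
\end{equation}

With $\tau_j^2=1/j-1/n$, the derivative bound on $S_j^e$ gives $|S_j^e(\tau_jZ)-S_j^e(Z/\sqrt j)|\le CZ^2/n$. Thus
\[
c_n=\sum_{j<n}\E S_j^e(Z/\sqrt j)+O(1).
\]
Now use $\int_1^\infty(z^2-1)\varphi(z)\,dz=\int_0^1(1-z^2)\varphi(z)\,dz=\varphi(1)$. In case (b) the $j$th summand equals $(\frac12+\underline\kappa)/j$, which proves \eqref{eq:min3}.

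In case (a) the summand equals $1/(2j)-\E\Delta(Z/\sqrt{jV^*})$. By \eqref{eq:Dlip}, the function $t\mapsto\E\Delta(Z/\sqrt{tV^*})$ has derivative $O(t^{-2})$. Its sum over $j<n$ therefore differs by $O(1)$ from
\[
\int_1^n\E\Delta\Big(\frac{Z}{\sqrt{tV^*}}\Big)dt
=\frac1{V^*}\int_{\mathbb R}\frac{\Delta(r)}{|r|^3}
\left(\int_{|r|\sqrt{V^*}}^{|r|\sqrt{nV^*}}2z^2\varphi(z)\,dz\right)dr.
\]
The inner integral is always at most $1$. It is $O(n^{3/2}|r|^3)$ for $|r|\le n^{-1/2}$, and $1-O(|r|^3+1/(nr^2))$ for $n^{-1/2}\le|r|\le1/2$. Since $\Delta(r)\le C\min\{r^2,1\}$, the whole expression is $J_n+O(1)$. Hence $c_n=\frac12\log n-J_n+O(1)$, and \eqref{eq:final} gives \eqref{eq:max3}.

\medskip
\noindent\textit{Step 7: The minimum error criterion for arbitrary $\cP$.} Put $h=\underline H$, and choose $p',p''\in\cP_0$ with varentropies $\sigma_1^2$ and $\sigma_2^2$.

We first prove achievability. If $\sigma_2>0$, apply \eqref{eq:min3} to the segment joining $p'$ and $p''$. This suffices because enlarging the family cannot increase $\underline M$. If $\sigma_1=0$, then $p'$ is uniform on its support and $\underline M\le e^{nh}$.

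If $\sigma_2=0<\sigma_1$, take $\Psi^{-1}(1-\epsilon)<c<0$. Draw from $p'$ until the running sum of $-\log p'(X_i)-h$ is at most $c\sqrt n$. From then on draw from $p''$, for which $-\log p''(X_i)=h$. By Donsker's theorem and the reflection principle, the level is reached by time $n$ with probability tending to $2\Phi(c/\sigma_1)>1-\epsilon$. Every possible word on which this happens has probability at least $e^{-nh-c\sqrt n}$. So there are at most $e^{nh+c\sqrt n}$ such words, and we let $c$ decrease to $\Psi^{-1}(1-\epsilon)$.

For the converse, fix $\delta\in(0,1)$ and let constants depend on $\delta$. Let $P\in\cP^{(n)}$ have conditional distributions $p_i$. Call step $i$ \emph{bad} if $V(p_i)\notin[\sigma_2^2-\delta,\sigma_1^2+\delta]$. By compactness, there is $d>0$ such that $H(p_i)\ge h+d$ at every bad step. With independent fair signs $\zeta_i$, put
\[
W_i=-\log p_i(X_i)-H(p_i)+\sqrt{2\delta}\,\zeta_i.
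\]
These are martingale differences with uniformly bounded conditional third absolute moments. At steps that are not bad, their conditional variances lie in $[\sigma_2^2+\delta,\sigma_1^2+3\delta]$.

Let $\Psi_\delta$ be \eqref{eq:Psi} for this variance interval. Put $t_i=n-i+n^{5/6}$ and, for fixed $x$,
\[
Y_i=\Psi_\delta\Big(\big(x\sqrt n-\textstyle\sum_{j\le i}W_j\big)/\sqrt{t_i}\Big).
\]
By Taylor's formula and \eqref{eq:Gheat}, the conditional mean of $Y_i-Y_{i-1}$ is at most $C/t_i$ at a bad step, and at most $Ct_i^{-3/2}$ otherwise.

Stop at time $n$, or earlier just before the number of bad steps would exceed $n^{2/3}$. This is a stopping time because $p_i$ is determined by the past. The stopped variable is nonnegative, and its mean is at most $Y_0+O(n^{-1/6})=\Psi_\delta(x)+o(1)$. For fixed $x'<x$, the inequality $\sum_iW_i\le x'\sqrt n$ forces $Y_n\ge1-o(1)$. Hence, uniformly in $P$,
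\[
\Pr\Big(\sum_iW_i\le x'\sqrt n\text{ and at most }n^{2/3}\text{ steps are bad}\Big)\le\Psi_\delta(x)+o(1).
\]

We have
\[
-\log P(X^n)-nh=\sum_i(H(p_i)-h)+\sum_iW_i-\sqrt{2\delta}\sum_i\zeta_i.
\]
The first sum is nonnegative, and it exceeds $dn^{2/3}$ if more than $n^{2/3}$ steps are bad. By Chebyshev's inequality, $\Pr(\sum_iW_i\le-dn^{2/3}/2)=o(1)$ and $\Pr(\sqrt{2\delta}\sum_i\zeta_i>\delta^{1/4}\sqrt n)\le2\sqrt\delta$. Taking $x'=c+\delta^{1/4}$ and $x=c+2\delta^{1/4}$, we obtain
\[
P\big(-\log P(X^n)\le nh+c\sqrt n\big)\le\Psi_\delta(c+2\delta^{1/4})+2\sqrt\delta+o(1).
\]
If $c<\Psi^{-1}(1-\epsilon)$ and $\delta$ is small, the right side is at most $1-\epsilon-\lambda$ for some $\lambda>0$ and all large $n$. Every $\cA$ and every $P$ then satisfy
\[
P(\cA)\le1-\epsilon-\lambda+|\cA|e^{-nh-c\sqrt n}.
\]
Thus $\underline M\ge\lambda e^{nh+c\sqrt n}$. This proves \eqref{eq:min2} and the theorem. \hfill$\blacksquare$

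\medskip
Theorem~\ref{thm} shows that $\underline H$ and $\overline H$ are the optimal rates for every $\epsilon\in(0,1)$, so both criteria have a strong converse. It also clarifies the scope of \cite[Theorem 3]{lang}. The boundedness condition there asks that $\sum_{x^n}\mathbb E[I_{\{X^n=x^n\}}]$ stay bounded. By \eqref{eq:rep}, this sum equals $(\sum_x\bar p(x))^n$, so the condition holds only when all $p_\theta$ coincide. Without the condition, the minimum-error threshold of \cite{lang} cannot be attained when it lies below $\underline H$. The maximum-error threshold $\sup_\theta H(p_\theta)$ is exact for convex families. For other families it can be too small, as the second example below shows.

\section{Examples of Uncertain-Distribution Sources}

\emph{Bernoulli sources.} As in \cite{lang}, let the probability of one of two letters range over an interval $[a,b]$, and suppose $0<a<b<1/2$. The endpoint $b$ maximizes every R\'enyi entropy, so $J_n=0$. The endpoint $a$ is the only entropy minimizer, so $\sigma_1=\sigma_2$ and $\underline\kappa=0$. The two criteria therefore obey \eqref{eq:strassen} at the respective endpoints.

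\emph{An arbitrarily large third-order coefficient.} Split the alphabet into three classes of sizes $1$, $N$ and $N^2$, where $N\ge2$. Let $p_1$ be uniform on the middle class. Let $p_2$ spread mass $1/2$ uniformly over each of the other two classes. For the family $\{p_1,p_2\}$, the maximizer $p^*$ gives mass $1/3$ to each class. Thus $\overline H=\log(3N)$, whereas $\max_iH(p_i)=\log(2N)$.

On the three classes $y_*=(\log N,0,-\log N)$, and $K$ is the line spanned by $(1,-2,1)$. Hence $V^*=\frac23(\log N)^2$ and $\|\Pi(\pm y_*^2)\|^2=\frac29(\log N)^4$. By \eqref{eq:kmax},
\[
\log\overline M(n,\epsilon)=n\log(3N)+\sqrt{\tfrac{2n}3}\,(\log N)\,\Phi^{-1}(1-\epsilon)
+\Big(\frac{(\log N)^2}{24}-\frac12\Big)\log n+O(1).
\]
The coefficient of $\log n$ is positive for $N\ge32$ and unbounded in $N$. Compared with the classical memoryless source $p^*$, the code must be larger by a factor of order $n^{(\log N)^2/24}$.

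\emph{A non-Gaussian second-order term.} Take the family consisting of
\[
(\tfrac12,\tfrac14,\tfrac1{16},\tfrac1{16},\tfrac1{16},\tfrac1{16})\qquad\text{and}\qquad(\tfrac12,\tfrac18,\tfrac18,\tfrac18,\tfrac18,0).
\]
Both have entropy $2\log2$, and their varentropies are $\frac32(\log2)^2$ and $(\log2)^2$. Since $\Psi(0)=\sigma_1/(\sigma_1+\sigma_2)>1/2$, the $\sqrt n$ term of $\log\underline M(n,1/2)$ is strictly negative. For either distribution alone it is zero.

\emph{A skewness effect.} On fourteen letters, let $p_1$ have six masses $1/8$ and eight masses $1/32$. Let $p_2$ have one mass $1/4$ and twelve masses $1/16$. Both have entropy $\frac72\log2$ and varentropy $\frac34(\log2)^2$, while their values of $\mu$ are $\mp\frac34(\log2)^3$. By \eqref{eq:kmin}, the coefficient of $\log n$ in $\log\underline M$ is $-\frac12-\frac23\varphi(1)\log2\approx-0.612$.

\section{Conclusion}

For finite-alphabet IID sources under a sublinear expectation and a fixed error probability, we determined the optimal code size under the maximum error criterion up to a constant factor. Under the minimum error criterion we determined the second-order expansion for every family. We also determined the size up to a constant factor for polytopes whose entropy minimizers have positive varentropy. The third-order term under the minimum error criterion for the remaining families is left open.

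\end{document}
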